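\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OS}{\OPT_{\mathrm{span}}}
\newcommand{\OC}{\OPT_{\mathrm{conv}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Sharp rates for approximating the mean of a random field\\ by reweighted sample paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
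A surrogate for a conditional expectation can be built from $n$ independent sample paths of the underlying random field. We determine how accurate such a surrogate can be. If each weight may deviate from $1/n$ by a relative amount $\e\le1/2$, the smallest mean squared error has the exact order $n^{-1}\sum_{j>\e^2n}\lambda_j$, where $\lambda_j$ are the covariance eigenvalues. This requires only a doubling condition on the eigenvalue tails and moment bounds on the individual Karhunen--Lo\`eve coefficients. For $\lambda_j\asymp j^{-p}$, positive and nearly equal weights therefore attain the rate $n^{-p}$, with no logarithmic loss. This improves the known spectral bound for the full linear span under subgaussian coefficients by more than a factor $n^2$. No choice of $n$ paths and signed weights does better for all fields with that spectrum. With only $q$ bounded moments, the optimal exponent for independent paths is $\min\{p,\,1+p(1-2/q)\}$, and a change of density removes the moment assumption altogether. The main tool is an $L^1$ discretization inequality for independent points in which logarithmic oversampling is replaced by a remainder of optimal size.
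\end{abstract}

\section{Introduction}\label{sec:1}

Many simulation tasks require a function $f(x)=\E[g(x,Z)]$ at a large number of parameter values $x$. An option price, viewed as a function of strike, maturity and volatility, is a typical case. The simplest surrogate stores $n$ independent seeds $Z_i$ and returns the average of the sample paths $g_i=g(\cdot,Z_i)$. Each query to this Monte Carlo (MC) surrogate costs $n$ simulator calls, and its mean squared error is of order $1/n$.

Adcock, Hientzsch, Narayan and Xu \cite{AHNX} proposed to keep the same paths and to fit their coefficients to noisy data. In their option pricing experiment with $100$ paths, the fitted surrogate was far more accurate than the average. It improved further when the coefficients were required to be nonnegative. Their analysis explains part of the first observation, and it gives no rate beyond MC for nonnegative coefficients.

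We find the sharp approximation rate of these surrogates and show that a small relative perturbation of the MC weights already attains it.

\subsection{Problem setup}

Let $\HH=L^2_\mu(\Omega)$, or more generally any separable real Hilbert space. Let $Z$ have law $P$, and let $g=g(\cdot,Z)$ be a random element of $\HH$ with $\E\|g\|^2<\infty$ and mean $f$. Its Karhunen--Lo\`eve (KL) expansion is
\begin{equation}\label{KL}
g-f=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j(Z)\,\phi_j,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0 .
\end{equation}
The $\phi_j$ are orthonormal in $\HH$, and the $\xi_j$ are centered and orthonormal in $L^2_P$. If $\lambda_j=0$, we put $\xi_j=0$. The coefficients are uncorrelated, but their dependence is otherwise arbitrary. For $t\ge0$ write
\[
\tau(t)=\sum_{j>t}\lambda_j .
\]

Given independent copies $g_1,\dots,g_n$ of $g$ and $0\le\e\le1$, consider the nested random sets
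\[
\CC_{n,\e}=\Big\{\sum_{i\in[n]}w_ig_i:\ \sum_{i\in[n]}w_i=1,\ \max_i|nw_i-1|\le\e\Big\}
\ \subseteq\ \mathrm{conv}\{g_i\}\ \subseteq\ V_n=\spn\{g_i\}.
\]
Denote the squared distances from $f$ to these sets by
\[
\OPT_\e\ \ge\ \OC\ \ge\ \OS .
\]
The case $\e=0$ is MC, for which $\E[\OPT_0]=\tau(0)/n$. The first two sets preserve structure: their elements inherit every convex constraint satisfied by the paths, such as positivity, monotonicity or convexity in $x$. For the third set the following is known.

\begin{theorem}[{\cite[Theorem 6.3]{AHNX}}]\label{thm:old}
Let the $\xi_j$ be uniformly subgaussian and atomless. If $n\gtrsim\log(1/\delta)\,r(\log r)^3$, then $\OS\le576\,r\,\tau(r)$ with probability at least $1-\delta$.
\end{theorem}

For $\lambda_j\asymp j^{-p}$ with $p>1$, this bound is $n^{2-p}$ up to logarithms, so it improves on MC only when $p>3$. This leaves three questions: what the true rate is, whether convex weights attain it, and which tail assumptions it needs.

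\subsection{Contributions}

Our moment assumption concerns one coefficient at a time:
\begin{equation}\label{mom}
\sup_j\E|\xi_j|^q\le\kappa\qquad\text{for some }q>2 .
\end{equation}
Uniformly subgaussian coefficients satisfy it for every $q$. Our results are as follows.

\begin{itemize}
\item We determine the error of reweighting for each individual field. If $\tau(t)\lesssim\tau(2t)$ and \eqref{mom} holds with $q$ large enough, then
\begin{equation}\label{law}
\E[\OPT_\e]\asymp\frac{\tau(\e^2n)}{n}\qquad\text{uniformly in }n\ge1\text{ and }0<\e\le\tfrac12
\end{equation}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:law}). For $\lambda_j\asymp j^{-p}$ and fixed $\e$, the rate is $n^{-p}$. For every spectrum there is a field with $\pm1$ coefficients for which no $n$ paths, however chosen and weighted, have squared error below $\tau(2n)/(4n)$ (Theorem~\ref{thm:opt}).

\item We determine the effect of heavy tails. Under \eqref{mom} and $\lambda_j\le j^{-p}$, the worst-case exponent is $\min\{p,\,1+p(1-2/q)\}$, both for the convex hull and for the span (Theorem~\ref{thm:heavy}). If the seeds may be drawn from another density, positive weights attain the full rate with no assumption beyond finite variance (Theorem~\ref{thm:lewis}).

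\item We prove a discretization inequality for independent points that holds for every square-integrable random element (Theorem~\ref{thm:disc}). All our upper bounds follow from it. It also gives positive quadrature rules and $L^1$ recovery from independent nodes in reproducing kernel Hilbert spaces, without logarithmic oversampling (Corollary~\ref{cor:rkhs}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:2} relates the problem to kernel quadrature and to the discretization of $L^1$ norms. Section~\ref{sec:3} presents the discretization inequality, and Section~\ref{sec:4} derives the error bounds. Section~\ref{sec:5} treats heavy-tailed fields. The longer proofs are in the appendices.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\E_nv=\frac1n\sum_{i\in[n]}v(Z_i)$. The norm of $\HH$ and the Euclidean norm are denoted by $\|\cdot\|$, and the norm of $L^q_P$ by $\|\cdot\|_q$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\e$. For $s,t>0$ we use the smoothed tail
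\[
\tau_s(t)=\sum_{j\ge1}\lambda_j\min\{1,j/t\}^s .
\]
It satisfies $\tau(t)\le\tau_s(t)$, and $\tau_s(t/a)\le a^s\tau_s(t)$ for $a\ge1$. The Christoffel function of a finite-dimensional subspace of $L^2_P$ is the sum of the squares of an orthonormal basis. Its mean is the dimension of the subspace.

\section{Two perspectives on random subspaces}\label{sec:2}

The first perspective is numerical integration in the variable $Z$. The distance $\|\sum_iw_ig_i-f\|$ is the worst-case error of the rule with nodes $Z_i$ and weights $w_i$ over the integrands $z\mapsto\langle h,g(\cdot,z)\rangle$, $\|h\|\le1$. For signed weights much is known. Independent nodes from a leverage density attain the spectral rate up to logarithms \cite{Bach,KU}, and suitably dependent nodes attain it exactly \cite{BBC,DKU}. For isotropic Sobolev spaces, Krieg and Sonnleitner \cite{KS} proved that independent nodes lose no logarithm; see also \cite{BRS} for recent work on randomized kernel quadrature. For bounded eigenfunctions, a bound without logarithms can also be extracted from the multilevel methods of \cite{WW,Krieg}. These constructions do not control the signs of the weights.

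For convex weights, Hayakawa, Oberhauser and Lyons \cite{HOL1} obtained squared errors of order $\tau(n)$ by selecting nodes from a large pool, and they bounded the size of the pool under hypercontractivity \cite{HOL2}. This is a factor $n$ above \eqref{law}. Other bounds for convex reweighting of independent samples improve on MC, but to our knowledge they do not go below $n^{-2}$ \cite{LL,LDM,Hay}. Migliorati and Nobile \cite{MN} construct positive randomized rules that are exact on a given space, with roughly quadratic oversampling.

The second perspective is the discretization of $L^1$ norms or, dually, the approximation of zonoids by zonotopes \cite{BLM,Tal}. After the change of density of Lewis \cite{Lewis}, about $r\log r$ independent points preserve the $L^1$ norm on an $r$-dimensional space \cite{CP}. Inequalities of this kind yield positive quadrature weights by duality, an argument of Mhaskar, Narcowich and Ward \cite{MNW}. For bounded coefficients, these two facts lead to a version of our upper bound with a logarithmic loss.

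The logarithm cannot be removed from the norm equivalence itself, because with fewer points some cells of a partition into $r$ equal parts remain empty. We therefore allow the equivalence to fail and measure the failure in the norm of $\HH$. The difficulty is to keep a defect at a fine scale from affecting the leading KL modes, where it would be far more expensive.

\section{Discretization with a remainder}\label{sec:3}

Let $X=X(Z)$ be a random element of $\HH$ with $\E\|X\|^2<\infty$, not necessarily centered. Put $X_i=X(Z_i)$ and $v_h=\langle h,X\rangle$. Let $R_\e(X)$ be the smallest $R\ge0$ such that
\begin{equation}\label{disc}
\max\Big\{\big|\E_nv_h-\E v_h\big|,\ \big|\E_n|v_h|-\E|v_h|\big|\Big\}\le\e\,\E|v_h|+R\,\|h\|\qquad\text{for all }h\in\HH .
\end{equation}

We bound $R_\e(X)$ using any chain of finite-dimensional subspaces
\[
L^2_P\supseteq U_1\supseteq\dots\supseteq U_K\supseteq U_{K+1}=\{0\},\qquad K\ge0 .
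\]
Let $\Phi_k$ be the Christoffel function of $U_k$. With distances taken in $L^2_P$ and $(h_l)$ an orthonormal basis of $\HH$, define
\[
\Delta=\sum_l\dist(v_{h_l},U_1)^2,\qquad\omega_k=\sup_{\|h\|\le1}\dist(v_h,U_{k+1}).
\]

\begin{theorem}\label{thm:disc}
There are absolute constants $c,C>0$ such that, for all $n\ge1$, $0<\e\le1$ and $B_1,\dots,B_K>0$,
\[
\E\big[R_\e(X)^2\big]\le\frac Cn\bigg[\Delta+\sum_{k\in[K]}k^3\omega_k^2\Big(\E\big[\Phi_k\one_{\{\Phi_k>B_k\}}\big]+\dim(U_k)\exp\Big(-\frac{c\,\e^2n}{k^5B_k}\Big)\Big)\bigg].
\]
\end{theorem}

The proof is in Appendix~\ref{app:disc}. After symmetrization, the task is to write a Gaussian average of the $X_i$ as $\E[bX]$, with $|b|\lesssim\e$, plus a small vector. We represent the average by a function in $U_1$ and clip that function. We then project the excess onto $U_2$, clip again, and continue down the chain. Iterated truncation is familiar from \cite{dLKK,LV}. What makes it work here is that the whole recursion is an odd Lipschitz function of the Gaussian variables. At level $k$ the function to be clipped is therefore subgaussian at each point, with variance proxy of order $k\Phi_k/n$, and its excess shrinks very quickly as the spaces get smaller.

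\begin{corollary}\label{cor:disc}
Let $X=\sum_j\sqrt{\lambda_j}\xi_j\phi_j$, where $(\lambda_j)$ is nonincreasing and summable, the $\phi_j$ are orthonormal, and the nonzero $\xi_j$ are orthonormal but not necessarily centered. If \eqref{mom} holds and $0<s<q/2-1$, then
\[
\E\big[R_\e(X)^2\big]\le C(q,s,\kappa)\,\frac{\tau_s(\e^2n)}n,\qquad n\ge1,\quad0<\e\le1 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. It uses \eqref{mom} only through the weaker condition that $r^{-1}\sum_{j\le r}\xi_j^2$ is bounded in $L^{q/2}_P$, uniformly in $r$. The next lemma converts \eqref{disc} into weights.

\begin{lemma}\label{lem:dual}
If \eqref{disc} holds with $\e\le1/2$, then there are $a_1,\dots,a_n\in[-2\e,2\e]$ such that
\[
\Big\|\frac1n\sum_{i\in[n]}(1+a_i)X_i-\E X\Big\|\le2R .
\]
\end{lemma}

\begin{proof}
The second inequality in \eqref{disc} gives $\E|v_h|\le2\E_n|v_h|+2R\|h\|$. Inserting this in the first gives
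\[
\langle h,\E X-\E_nX\rangle\le2\e\,\E_n|v_h|+2R\|h\|\qquad\text{for all }h .
\]
The right side is the support function of the sum of the compact convex set $\{\frac1n\sum_ia_iX_i:|a_i|\le2\e\}$ and the closed ball of radius $2R$. By the separation theorem, $\E X-\E_nX$ belongs to this sum.
\end{proof}

\section{Nearly uniform weights and error bounds}\label{sec:4}

\subsection{The error of reweighting}

The following is our main result. Its constants do not depend on $\Omega$, on $\mu$ or on the number of parameters.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $0<\e\le1/2$.
\begin{enumerate}
\item Every square-integrable field satisfies
\[
\E[\OPT_\e]\ge\frac{\tau(16\e^2n)}{16\,n}.
\]
\item If \eqref{mom} holds and $0<s<q/2-1$, then
\[
\E[\OPT_\e]\le C(q,s,\kappa)\,\frac{\tau_s(\e^2n)}n .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The two bounds match when the eigenvalue tails are regular.

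\begin{corollary}\label{cor:law}
Assume \eqref{mom}, and let $n\ge1$ and $0<\e\le1/2$.
\begin{enumerate}
\item If $\tau(t)\le D\,\tau(2t)$ for all $t>0$ and $q>2+2\log_2D$, then $\E[\OPT_\e]\asymp\tau(\e^2n)/n$.
\item If $\lambda_j\asymp j^{-p}$ with $p>1$ and $q>2p$, then $\E[\OPT_\e]\asymp n^{-1}(1+\e^2n)^{1-p}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, choose $s<q/2-1$ with $2^s>D$. Then $\tau(16t)\ge D^{-4}\tau(t)$ and
\[
\tau_s(t)\le\tau(t)+\sum_{l\ge0}2^{-ls}\tau(2^{-l-1}t)\le\tau(t)\Big(1+D\sum_{l\ge0}(D2^{-s})^l\Big)\lesssim\tau(t).
\]
In the second case, choose $s\in(p-1,q/2-1)$. Then $\tau(t)\asymp\tau_s(t)\asymp(1+t)^{1-p}$.
\end{proof}

One might expect to gain from signed weights or from a careful choice of the paths. In the worst case over fields with a given regular spectrum, neither helps.

\begin{theorem}\label{thm:opt}
Let $\dim\HH=\infty$, and let $(\lambda_j)$ be positive, nonincreasing and summable. There is a field with these covariance eigenvalues and with $|\xi_j|\equiv1$ such that, for all $n$ and all seeds $z_1,\dots,z_n$,
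\[
\dist\big(f,\ \spn\{g(\cdot,z_i)\}_{i\in[n]}\big)^2\ge\frac{\tau(2n)}{4n}.
\]
\end{theorem}

Lower bounds of this form for quadrature are due to \cite{HKNV,KV}. Appendix~\ref{app:opt} gives a short proof in the present setting.

\paragraph{Error bounds.}
By \eqref{law}, a relative perturbation of size $\e$ removes the MC error in about $\e^2n$ leading modes and leaves the error in the others unchanged in order. Under the hypotheses of Theorem~\ref{thm:old} with $\lambda_j\asymp j^{-p}$, the expected errors of the span, of the convex hull and of $\CC_{n,\e}$ with fixed $\e>0$ are all $O(n^{-p})$. This improves on MC for every $p>1$. A mean squared error $\eta$ requires $O(\eta^{-1/p})$ stored paths, compared with $\eta^{-1}$ for MC. Splitting the sample into $\lceil\log_2(1/\delta)\rceil$ independent groups, as in \cite{AHNX}, turns the bound for the convex hull into one that holds with probability $1-\delta$, with $n$ replaced by the group size.

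\begin{remark}
For arbitrary spectra, $\tau_s(\e^2n)$ cannot be replaced by $\tau(c\,\e^2n)$ in the upper bound. If $g$ is uniform on $N$ orthonormal vectors, then $\tau(N)=0$, whereas $\E[\OS]=N^{-1}(1-1/N)^n$.
\end{remark}

\subsection{Consequences for least squares and quadrature}

The optimal weights depend on $f$, and hybrid least squares is a way to learn them. Let $\CC\subseteq V_n$ be closed and convex, and suppose that $L\gtrsim n\log n$ further noisy evaluations with known positive variance are available. By \cite[Theorems 5.1 and 5.3]{AHNX} and the Cauchy--Schwarz inequality, the constrained estimator of that paper has mean squared error $\lesssim\dist(f,\CC)^2+n\tau(0)/L$, conditionally on a design event of high probability.

Take $\CC=\CC_{n,1/2}$ and average over the paths. If $\lambda_j\lesssim j^{-p}$ and $q>2p$, the bound becomes $n^{-p}+n/L$. The choice $n\asymp L^{1/(p+1)}$ gives the rate $L^{-p/(p+1)}$ for a surrogate that satisfies every convex constraint obeyed by the paths.

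The discretization inequality also applies to reproducing kernel Hilbert spaces.

\begin{corollary}\label{cor:rkhs}
Let $\mathcal F$ be a separable reproducing kernel Hilbert space whose kernel $\mathsf k$ is measurable and satisfies $\int\mathsf k(z,z)\,dP<\infty$. Let $\lambda_j,\xi_j$ now denote the eigenpairs of its integral operator on $L^2_P$. Assume \eqref{mom} and $0<s<q/2-1$. Draw $Z_1,\dots,Z_n$ independently from $P$, and let $I_n$ be minimum-norm interpolation at these nodes. Then there are weights $w_i\in[\frac1{2n},\frac3{2n}]$, depending on the nodes, such that
\[
\E\sup_{\|v\|_{\mathcal F}\le1}\Big|\sum_{i\in[n]}w_iv(Z_i)-\int v\,dP\Big|^2+\E\sup_{\|v\|_{\mathcal F}\le1}\|v-I_nv\|_1^2\lesssim\frac{\tau_s(n)}n .
\]
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:disc} with $\HH=\mathcal F$, $X=\mathsf k(Z,\cdot)$ and $\e=1/4$, so that $v_h=h$. Lemma~\ref{lem:dual} bounds the first term. For the second, $v-I_nv$ vanishes at the nodes and has norm at most one in $\mathcal F$. Hence \eqref{disc} gives $\frac34\|v-I_nv\|_1\le R_{1/4}(X)$.
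\end{proof}

For example, take periodic functions of $d$ variables with mixed smoothness $a>1/2$. Uniform random nodes then give the worst-case $L^1$ error $O(n^{-a}(\log n)^{a(d-1)})$. The bound for independent nodes in \cite{KU} has $(\log n)^{ad}$ in place of the last factor.

\section{Heavy-tailed fields}\label{sec:5}

Without moment bounds, a direction in $\HH$ may fluctuate only on an event that the sample never meets. The next theorem quantifies this effect. It shows that the threshold $q=2p$ in Corollary~\ref{cor:law} cannot be lowered, and that the convex hull and the span have the same worst-case exponent on both sides of it.

\begin{theorem}\label{thm:heavy}
Let $p>1$, $q>2$ and $\alpha=\min\{p,\ 1+p(1-2/q)\}$.
\begin{enumerate}
\item If $\lambda_j\le j^{-p}$ and \eqref{mom} holds, then $\E[\OC]\le C(p,q,\kappa,\delta)\,n^{-\alpha+\delta}$ for every $\delta>0$. If $q>2p$, this also holds for $\delta=0$.
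\item If $\dim\HH=\infty$, there is a field with $\lambda_j\le j^{-p}$ and $\sup_j\E|\xi_j|^q<\infty$ such that $\E[\OS]\gtrsim n^{-\alpha}$ for all $n$.
\end{enumerate}
\end{theorem}

The loss disappears if the seeds may be drawn from another distribution.

\begin{theorem}\label{thm:lewis}
Let $g$ be any square-integrable field, $n\ge1$ and $0<\e\le1/2$. There is a probability density $\rho\ge1/2$ with respect to $P$ that has the following property. If $Z_1,\dots,Z_n$ are drawn independently from $\rho\,dP$, then there are weights with $|n\rho(Z_i)w_i-1|\le\e$ such that
\[
\E\Big\|\sum_{i\in[n]}w_i(g_i-f)\Big\|^2\le C(s)\,\frac{\tau_s(\e^2n)}n\qquad\text{for every }s>0 .
\]
With probability at least $1-e^{-n/8}$ we have $\sum_iw_i\ge1/4$, and then $\OC\le16\|\sum_iw_i(g_i-f)\|^2$.
\end{theorem}

The density is a version of the $L^1$ Lewis density \cite{Lewis} that serves a whole chain of subspaces at once. The theorem applies in particular to $g=\mathsf k(Z,\cdot)$ for any kernel as in Corollary~\ref{cor:rkhs}, with no condition on the eigenfunctions. The two theorems are proved in Appendices~\ref{app:heavy} and~\ref{app:lewis}.

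\section{Conclusion}

Under moment bounds on the KL coefficients and a doubling condition on the spectrum, reweighting $n$ independent sample paths by a relative amount $\e$ gives a mean squared error of exact order $\tau(\e^2n)/n$. In the worst case over such fields with a given spectrum, signed weights and optimized paths gain only a constant factor over any fixed $\e>0$. In this sense, structure preservation does not reduce the approximation rate of random subspaces.

Some questions remain. For spectra that decay faster than every polynomial, the two bounds in Theorem~\ref{thm:main} need not match. For $q\le2p$ we have found the exponent but not the exact order. Finally, the density in Theorem~\ref{thm:lewis} uses the KL coefficients, and we have not analyzed the cost of learning it from pilot paths.

\appendix

\section{Discretization with a remainder}

We use two standard concentration results.
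\begin{itemize}
\item[(F1)] If $Y_i$ are independent symmetric random matrices with $0\preceq Y_i\preceq I$, then
$\E\tr\exp(\sum_iY_i)\le\tr\exp((e-1)\sum_i\E Y_i)$ \cite[Lemmas 3.4 and 5.8]{Tropp}.
\item[(F2)] If $\gamma$ is a standard Gaussian vector and $F$ is $\sqrt\nu$-Lipschitz, then
$\PP(|F(\gamma)-\E F(\gamma)|>t)\le2e^{-t^2/(2\nu)}$ \cite[Theorem 5.6]{BoLuMa}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

Let $\gamma\in\R^n$ be standard Gaussian and independent of the sample. Put $\e_0=\e/\sqrt{2\pi}$, $N(h)=\E|v_h|$, and
\[
\Gamma=\sup_{\|h\|\le1}\Big(\frac1n\sum_{i\in[n]}\gamma_i\langle h,X_i\rangle-\e_0N(h)\Big).
\]
This supremum and the similar ones below are nonnegative, since $h=0$ is allowed.

\paragraph{Step 1: reduction to a Gaussian average.}
We show that
\begin{equation}\label{red}
\E[R_\e(X)^2]\le8\pi\,\E[\Gamma^2].
\end{equation}
By homogeneity, $R_\e(X)$ is the largest of the four quantities
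\[
R_\psi=\sup_{\|h\|\le1}\big(\E_n\psi(v_h)-\E\psi(v_h)-\e N(h)\big),\qquad\psi(y)\in\{y,-y,|y|,-|y|\}.
\]
Let $\eta_i$ be independent random signs and $X_i'$ an independent copy of the sample. The function $y\mapsto y_+^2$ is convex and nondecreasing. Jensen's inequality, symmetry and convexity therefore give
\begin{align*}
\E[R_\psi^2]&\le\E\Big[\sup_{\|h\|\le1}\Big(\frac1n\sum_i\eta_i\big(\psi(\langle h,X_i\rangle)-\psi(\langle h,X_i'\rangle)\big)-\e N(h)\Big)\Big]^2\\
&\le\E\Big[\sup_{\|h\|\le1}\Big(\frac2n\sum_i\eta_i\psi(\langle h,X_i\rangle)-\e N(h)\Big)\Big]^2 .
\end{align*}

Next we remove $\psi$, one index at a time, by the contraction argument of \cite[Theorem 4.12]{LT}. We include it because of the offset $\e N(h)$. For bounded real functions $a(h)$ and $y(h)$, let $A_\pm=\sup_h(a\pm\psi(y))$ and $A'_\pm=\sup_h(a\pm y)$. Since $\psi$ is $1$-Lipschitz,
\[
A_++A_-\le\sup_{h,h'}\big(a(h)+a(h')+|y(h)-y(h')|\big)=A'_++A'_- .
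\]
Since $|\psi(y)|\le|y|$, we also have $\max A_\pm\le\max A'_\pm$. These two inequalities imply $F(A_+)+F(A_-)\le F(A'_+)+F(A'_-)$ for every convex nondecreasing $F$. Applying this conditionally on all variables except $\eta_i$ removes $\psi$ from the $i$th term.

Finally, realize $\eta_i$ as the sign of $\gamma_i$, so that $\eta_i=\sqrt{\pi/2}\,\E[\gamma_i\mid\eta]$. Jensen's inequality gives $\E[R_\psi^2]\le2\pi\E[\Gamma^2]$, and \eqref{red} follows.

\paragraph{Step 2: directions in which the sample is too large.}
Fix an orthonormal basis $(x_j)$ of $U_1$, with pointwise representatives, whose first $d_k=\dim U_k$ elements span $U_k$ for every $k$. Let $P_k$ be the orthogonal projector of $L^2_P$ onto $U_k$, and put $\Psi_k(z)=\sum_{j\le d_k}x_j(z)x_j\in U_k$. Then $u(z)=\langle u,\Psi_k(z)\rangle$ for $u\in U_k$, and $\|\Psi_k(z)\|_2^2=\Phi_k(z)$. Define
\[
M_k:\R^n\to U_k,\qquad M_ka=\frac1n\sum_{i\in[n]}a_i\Psi_k(Z_i),
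\]
so that $P_{k+1}M_k=M_{k+1}$. Put
\[
D_k=\E\big[\Phi_k\one_{\{\Phi_k>B_k\}}\big]+d_k\exp\Big(-\frac{\e_0^2n}{24k^5B_k}\Big).
\]
We construct orthogonal projectors $\Pi_k$ on $\R^n$, depending only on $Z_1,\dots,Z_n$, such that
\begin{equation}\label{proj}
\|M_k(I-\Pi_k)\|_{\mathrm{op}}^2\le\frac3n,\qquad\E\|M_k\Pi_k\|_{\mathrm{HS}}^2\le\frac{3D_k}n .
\end{equation}

Let $J=\{i:\Phi_k(Z_i)\le B_k\}$, and let $M'$ be the restriction of $M_k$ to $\R^J$. On the coordinates outside $J$, let $\Pi_k$ be the identity. On $\R^J$, let it project onto the right singular vectors of $M'$ whose squared singular values exceed $3/n$. This gives the first inequality in \eqref{proj}.

For the second, let $G=nM'M'^*=\frac1n\sum_{i\in J}\Psi_k(Z_i)\otimes\Psi_k(Z_i)$, and let $S$ be the sum of the eigenvalues of $G$ that exceed $3$. Then
\[
\E\|M_k\Pi_k\|_{\mathrm{HS}}^2=\frac1n\E\big[\Phi_k\one_{\{\Phi_k>B_k\}}\big]+\frac1n\E S .
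\]
It suffices to show that $\E S\le3d_ke^{-\theta}$, where $\theta=n/B_k$. Note that $\E G\preceq I$. If $\theta<1/3$, then $\E S\le d_k\le3d_ke^{-\theta}$. If $\theta\ge1/3$, then $y\le3e^{\theta(y-3)}$ for $y>3$. The operator $\theta G$ is a sum of $n$ independent terms between $0$ and $I$, so (F1) gives
\[
\E S\le3e^{-3\theta}\,\E\tr e^{\theta G}\le3d_ke^{(e-4)\theta}\le3d_ke^{-\theta}.
\]

\paragraph{Step 3: the clipping recursion.}
Let $t_k=\e_0/(2k^2)$, so that $\sum_kt_k\le\e_0$. Start from $\gamma^{(0)}=\gamma$ and $u_0=0$, and for $k=1,\dots,K$ define
\begin{align*}
\gamma^{(k)}&=\Pi_k\gamma^{(k-1)},& y_k&=P_ku_{k-1}+M_k\big(\gamma^{(k-1)}-\gamma^{(k)}\big),\\
b_k&=\max\{-t_k,\min\{y_k,t_k\}\},& u_k&=y_k-b_k .
\end{align*}
Here $y_k\in U_k$, and $b_k$ is its pointwise truncation. Put $e_k=u_k+M_k\gamma^{(k)}$. Then $M_1\gamma=b_1+e_1$, and for $k<K$,
\[
P_{k+1}e_k=P_{k+1}u_k+M_{k+1}\gamma^{(k)}=y_{k+1}+M_{k+1}\gamma^{(k+1)}=b_{k+1}+e_{k+1}.
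\]
Since $P_{K+1}=0$, these identities telescope to
\begin{equation}\label{tele}
M_1\gamma=b+\sum_{k\in[K]}(I-P_{k+1})e_k,\qquad b=\sum_{k\in[K]}b_k,\qquad|b|\le\e_0 .
\end{equation}

Define $T:L^2_P\to\HH$ by $Tu=\E[uX]$, so that $T^*h=v_h$. Then $\langle h,Tb\rangle\le\e_0N(h)$ and $\|T(I-P_{k+1})\|_{\mathrm{op}}=\omega_k$. Let $\zeta=\frac1n\sum_i\gamma_iX_i-TM_1\gamma$. Since $\langle h,T\Psi_1(z)\rangle=(P_1v_h)(z)$,
\[
\E\|\zeta\|^2=\frac1n\E\|X-T\Psi_1(Z)\|^2=\frac\Delta n .
\]
Applying $T$ to \eqref{tele} now gives
\begin{equation}\label{gam}
\Gamma\le\|\zeta\|+\sum_{k\in[K]}\omega_k\|e_k\|_2 .
\end{equation}

\paragraph{Step 4: the size of the excess.}
Fix the sample and regard $y_k$ as a function of $\gamma$. It is odd, because each step of the recursion is odd. The map $y_k\mapsto u_k$ is pointwise $1$-Lipschitz, and $P_k$ is a contraction. For two inputs with difference $\delta$, put $\delta^{(0)}=\delta$ and $\delta^{(l)}=\Pi_l\delta^{(l-1)}$. Induction and \eqref{proj} give
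\[
\|y_k(\gamma+\delta)-y_k(\gamma)\|_2\le\sqrt{\frac3n}\sum_{l\le k}\big\|\delta^{(l-1)}-\delta^{(l)}\big\|\le\sqrt{\frac{3k}n}\,\|\delta\| .
\]
The last step uses the Cauchy--Schwarz inequality and $\|\delta^{(l-1)}-\delta^{(l)}\|^2=\|\delta^{(l-1)}\|^2-\|\delta^{(l)}\|^2$.

For fixed $z$, the value $y_k(z)=\langle y_k,\Psi_k(z)\rangle$ is thus an odd, hence centered, function of $\gamma$. Its squared Lipschitz constant is at most $\nu=3k\Phi_k(z)/n$. If $\nu=0$, then $u_k(z)=0$. Otherwise (F2) gives
\[
\E_\gamma[u_k(z)^2]=\int_0^\infty2y\,\PP_\gamma\big(|y_k(z)|>t_k+y\big)\,dy\le4\nu\,e^{-t_k^2/(2\nu)}
=\frac{12k\Phi_k(z)}n\exp\Big(-\frac{\e_0^2n}{24k^5\Phi_k(z)}\Big).
\]
Integrating over $z$, separately on $\{\Phi_k>B_k\}$ and on its complement, yields $\E\|u_k\|_2^2\le12kD_k/n$. Moreover,
\[
\E_\gamma\|M_k\gamma^{(k)}\|_2^2=\|M_k\Pi_k\cdots\Pi_1\|_{\mathrm{HS}}^2\le\|M_k\Pi_k\|_{\mathrm{HS}}^2 .
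\]
Together with \eqref{proj}, this shows that $\E\|e_k\|_2^2\le30kD_k/n$. By \eqref{gam} and the Cauchy--Schwarz inequality,
\[
\E[\Gamma^2]\le\frac{2\Delta}n+\frac{\pi^2}3\sum_{k\in[K]}k^2\omega_k^2\,\E\|e_k\|_2^2\le\frac{100}n\Big(\Delta+\sum_{k\in[K]}k^3\omega_k^2D_k\Big).
\]
In view of \eqref{red}, the theorem holds with $C=800\pi$ and $c=1/(48\pi)$. \qed

\subsection{Proof of Corollary~\ref{cor:disc}}\label{app:cor}

Put $t=\e^2n$ and $r_k=\lfloor2^{1-k}t\rfloor$. Let $K$ be the number of indices $k\ge1$ with $r_k\ge1$. We first show that, for every $s>0$,
\begin{equation}\label{dyadic}
\tau(t)+\sum_{k\in[K]}\lambda_{r_{k+1}+1}\,r_k2^{-ks}\le C(s)\,\tau_s(t).
\end{equation}
For $k\le K$, the index $j_k=r_{k+1}+1$ satisfies $2^{-k}t<j_k\le r_k\le2^{1-k}t$. By monotonicity of $(\lambda_j)$, the $k$th term of the sum is at most
\[
2j_k\lambda_{j_k}(j_k/t)^s\le2^{s+2}\sum_{j_k/2<j\le j_k}\lambda_j(j/t)^s .
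\]
All indices on the right are at most $t$, and each occurs for at most two values of $k$. This proves \eqref{dyadic}.

Now take $U_k=\spn\{\xi_j:j\le r_k\}$. Then $\Delta\le\tau(t)$, $\omega_k^2\le\lambda_{r_{k+1}+1}$ and $\Phi_k=\sum_{j\le r_k}\xi_j^2$. Minkowski's inequality gives $\E\Phi_k^{q/2}\le\kappa r_k^{q/2}$. Choose $\theta\in(0,1)$ with $\theta(q/2-1)>s$, and put $B_k=2^{\theta k}r_k$. Then
\[
\E\big[\Phi_k\one_{\{\Phi_k>B_k\}}\big]\le\kappa\,r_k2^{-k\theta(q/2-1)},\qquad
\exp\Big(-\frac{c\,\e^2n}{k^5B_k}\Big)\le\exp\Big(-\frac{c\,2^{(1-\theta)k}}{2k^5}\Big).
\]
Hence the $k$th summand in Theorem~\ref{thm:disc} is at most $C(q,s,\kappa)\lambda_{r_{k+1}+1}r_k2^{-ks}$, and \eqref{dyadic} completes the proof. \qed

\section{Nearly uniform weights and error bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Lower bound.}
Let $m=\lfloor16\e^2n\rfloor+1$, $\ell_j=\min\{\lambda_j,\lambda_m\}$ and $A=\sum_j\ell_j$. Then $A\ge\tau(16\e^2n)$, and we may assume $A>0$. Since $A\ge m\lambda_m$, we also have $\sum_j\ell_j^2\le\lambda_mA\le A^2/m$.

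Put $Y_i=\sum_j\sqrt{\ell_j}\,\xi_j(Z_i)\phi_j$ and $S=\sum_iY_i$. For admissible weights $w_i=(1+a_i)/n$, we have $\sum_iw_i=1$ and $\ell_j\le\lambda_j$, so
\[
n\Big\|\sum_iw_ig_i-f\Big\|\ge\Big\|\sum_i(1+a_i)Y_i\Big\| .
\]
Taking the inner product with $S$ and using $|a_i|\le\e$ gives
\[
n\|S\|\sqrt{\OPT_\e}\ \ge\ \|S\|^2-\e\sum_i\|Y_i\|^2-\e\sum_i|\langle S-Y_i,Y_i\rangle| .
\]
The $Y_i$ are independent and centered. Hence $\E\|S\|^2=\sum_i\E\|Y_i\|^2=nA$, and
\[
\E\langle S-Y_i,Y_i\rangle^2=(n-1)\sum_j\ell_j^2\le\frac{nA^2}m\le\frac{A^2}{16\e^2}.
\]
It follows that $n\,\E[\|S\|\sqrt{\OPT_\e}]\ge nA(1-\e-\frac14)\ge nA/4$. By the Cauchy--Schwarz inequality, $nA\,\E[\OPT_\e]\ge A^2/16$, which proves the claim.

\paragraph{Upper bound.}
Let $X=g-f$ and $R=R_{\e/6}(X)$. Lemma~\ref{lem:dual} provides $|a_i|\le\e/3$ with $\|\frac1n\sum_i(1+a_i)X_i\|\le2R$. Let $\bar a$ be the average of the $a_i$, and put $w_i=(1+a_i)/(n(1+\bar a))$. These weights sum to one, and
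\[
|nw_i-1|=\frac{|a_i-\bar a|}{1+\bar a}\le\frac{2\e/3}{2/3}=\e,\qquad
\Big\|\sum_iw_ig_i-f\Big\|\le\frac{2R}{1+\bar a}\le3R .
\]
Thus $\OPT_\e\le9R^2$. Corollary~\ref{cor:disc} and the inequality $\tau_s(\e^2n/36)\le36^s\tau_s(\e^2n)$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Choose $f$ orthogonal to all $\phi_j$, with $\|f\|^2=\tau(0)$. This reduces spans to affine combinations, as follows. Suppose that all affine combinations of $n$ given paths have squared error at least $a$, where $a\le\tau(0)$. A combination whose coefficients sum to $y$ then has squared error at least
\begin{equation}\label{aff}
(y-1)^2\tau(0)+y^2a\ge a/2 .
\end{equation}

Let $Z$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $\xi_0=1,\xi_1,\xi_2,\dots$ be the Walsh functions in Paley order. Define $g$ by \eqref{KL}. For $N=2^k$, the sum $\sum_{0\le j<N}\xi_j(z)\xi_j(z')$ equals $N$ if $z$ and $z'$ share their first $k$ coordinates, and it vanishes otherwise.

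Let $\sum_iw_i=1$ and $c_j=\sum_iw_i\xi_j(z_i)$. Group the seeds by their first $k$ coordinates. There are at most $n$ groups, and their total weights $W_l$ sum to one. Hence
\[
1+\sum_{j=1}^{N-1}c_j^2=N\sum_lW_l^2\ge\frac Nn .
\]
Given $J\ge1$, take the largest power of two with $N\le J+1$. This gives $\sum_{j=1}^Jc_j^2\ge(J-2n)_+/(2n)$. Summation by parts yields
\[
\Big\|\sum_iw_ig(\cdot,z_i)-f\Big\|^2=\sum_{J\ge1}(\lambda_J-\lambda_{J+1})\sum_{j=1}^Jc_j^2
\ge\sum_{J\ge1}(\lambda_J-\lambda_{J+1})\frac{(J-2n)_+}{2n}=\frac{\tau(2n)}{2n}.
\]
The theorem follows from \eqref{aff}. \qed

\section{Heavy-tailed fields}

\subsection{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

If $q>2p$, then $\alpha=p$. The upper bound is then Theorem~\ref{thm:main} with $\e=1/2$ and $s\in(p-1,q/2-1)$, and the lower bound is Theorem~\ref{thm:opt} with $\lambda_j=j^{-p}$. From now on let $q\le2p$, so that $\alpha=1+p(1-2/q)\le p$.

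\paragraph{Upper bound.}
Fix $0<\beta<1-2/q$ with $p\beta\le\delta$, and put $r=\lceil n^{1-2/q-\beta}\rceil$. Consider the auxiliary element
\[
\widetilde X=\big(\max\{j,r\}^{-p/2}\xi_j\big)_{j\ge1}\in\ell^2,\qquad R=R_{1/8}(\widetilde X).
\]
For $0<s<q/2-1\le p-1$, Corollary~\ref{cor:disc} gives
\[
\E[R^2]\lesssim\frac1n\sum_j\max\{j,r\}^{-p}(j/n)^s\lesssim\frac{r^{-p}}n\cdot r^{1+s}n^{-s}.
\]
As $s\uparrow q/2-1$, the exponent $(1+s)(1-2/q-\beta)-s$ tends to $-q\beta/2<0$. We can therefore fix $s$ so that $\E[R^2]\lesssim r^{-p}/n$.

We now transfer the discretization from $\widetilde X$ to $X=g-f$. Let $\|h\|=1$, and write $v=\langle h,X\rangle=\sum_jc_j\xi_j$ with $c_j=\sqrt{\lambda_j}\langle h,\phi_j\rangle$. Put $v_r=\sum_{j\le r}c_j\xi_j$. Then $v=\langle\widetilde h,\widetilde X\rangle$ for $\widetilde h_j=\max\{j,r\}^{p/2}c_j$, and
\[
\|\widetilde h\|\le r^{p/2}\|v_r\|_2+1,\qquad\|v-v_r\|_2\le r^{-p/2}.
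\]

Let $\Phi=\sum_{j\le r}\xi_j^2$ and $B=(2\kappa r^{q/2})^{2/(q-2)}$. Then $B\lesssim n^{1-\beta}$ and $\E[\Phi\one_{\{\Phi>B\}}]\le1/2$. If $v_r\ne0$, put $b=\one_{\{\Phi\le B\}}v_r/\|v_r\|_2$. Since $v_r^2\le\Phi\|v_r\|_2^2$, we have $|b|\le\sqrt B$, $\|b\|_2\le1$ and $\E[bv_r]\ge\|v_r\|_2/2$. Therefore
\[
\tfrac12\|v_r\|_2\le\E[bv]+\|v-v_r\|_2\le\sqrt B\,\E|v|+r^{-p/2}.
\]
It follows that $\|\widetilde h\|\le2r^{p/2}\sqrt B\,\E|v|+3$, which is also true when $v_r=0$.

On the event $\mathcal G=\{2r^{p/2}\sqrt B\,R\le1/8\}$, inequality \eqref{disc} thus holds for $X$ with the parameters $1/4$ and $3R$. Lemma~\ref{lem:dual} and normalization of the weights give $\OC\le(12R)^2$ on $\mathcal G$. By Markov's inequality, $\PP(\mathcal G^c)\lesssim B/n\lesssim n^{-\beta}$.

Finally, take $M=\lceil p/\beta\rceil$ independent groups of $n$ paths and one additional path. If $\mathcal G$ occurs for some group, use that group. Otherwise use the additional path, which is independent of the groups and has mean squared error $\tau(0)$. For these $Mn+1$ paths,
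\[
\E[\OC]\le144M\,\E[R^2]+\PP(\mathcal G^c)^M\tau(0)\lesssim n^{-\alpha+p\beta}+n^{-p}\lesssim n^{-\alpha+\delta}.
\]
Since $M$ is fixed and $\OC$ does not increase when paths are added, the bound holds for every sample size.

\paragraph{Lower bound.}
For $k\ge0$, let $I_k=\{2^k,\dots,2^{k+1}-1\}$, and put $\lambda_j=2^{-(k+1)p}\le j^{-p}$ for $j\in I_k$. Let $\chi_k$ be Bernoulli variables with means $\pi_k=\frac12\,2^{-kq/(q-2)}$, and let $G_k$ be standard Gaussian vectors in $\R^{I_k}$, all independent. With the unit vectors $u_k=2^{-k/2}(1,\dots,1)^\top$, define
\[
(\xi_j)_{j\in I_k}=\frac{\chi_k-\pi_k}{\sqrt{\pi_k(1-\pi_k)}}\,u_k+(I-u_ku_k^\top)G_k .
\]
These coefficients are centered and orthonormal, and
\[
\E|\xi_j|^q\lesssim1+2^{-kq/2}\pi_k^{1-q/2}\lesssim1 .
\]
Choose $f$ as in Appendix~\ref{app:opt}, and define $g$ by \eqref{KL}.

Given $n$, let $k$ be the smallest index with $n\pi_k\le1/2$. Then $\pi_k\asymp1/n$ and $2^k\asymp n^{1-2/q}$. With probability at least $1/2$, we have $\chi_k=0$ for all $n$ paths. On this event, every path has the same KL coordinate $-\sqrt{\pi_k/(1-\pi_k)}$ along $u_k$, and so does every affine combination. Each such combination has squared error at least $2^{-(k+1)p}\pi_k\asymp n^{-\alpha}$. By \eqref{aff}, $\E[\OS]\gtrsim n^{-\alpha}$. \qed

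\subsection{Proof of Theorem~\ref{thm:lewis}}\label{app:lewis}

We may assume $\lambda_1>0$. Let $t$, $r_k$ and $K$ be as in Appendix~\ref{app:cor}. Let $y_k\in\R^{d_k}$ be the vector of the nonzero coefficients $\xi_j$ with $j\le r_k$, and put $c_k=1/(2k^2d_k)$. For $d_k\times d_k$ matrices $A_k$ with positive determinants, define
\[
\varrho=\Big(1+\sum_{k\in[K]}c_k\|A_ky_k\|^2\Big)^{1/2},\qquad
\mathcal J(A_1,\dots,A_K)=\E_P\varrho-\sum_{k\in[K]}c_k\log\det A_k .
\]

Since $\E_P[y_ky_k^\top]=I$, the map $A\mapsto\E_P\|Ay_k\|$ is a norm. So $\E_P\varrho$ grows at least linearly in $\max_k\|A_k\|_{\mathrm{op}}$, while $\log\det A_k\le d_k\log\|A_k\|_{\mathrm{op}}$. On bounded sets, $\mathcal J\to\infty$ when a determinant tends to zero. Hence $\mathcal J$ has a minimizer, which we now fix.

Replace $A_k$ by $(I+\theta E)A_k$, for an arbitrary matrix $E$, and differentiate at $\theta=0$. Differentiation under the expectation is allowed because the derivative of $\varrho$ is bounded by a multiple of $\|y_k\|$. We obtain
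\begin{equation}\label{stat}
\E_P\big[(A_ky_k)(A_ky_k)^\top/\varrho\big]=I,\qquad k\in[K].
\end{equation}
Taking traces gives
\[
m_0:=\E_P\varrho=\E_P[\varrho^2/\varrho]=\E_P[1/\varrho]+\sum_{k\in[K]}c_kd_k\le2 .
\]
Thus $\rho=\varrho/m_0$ is a probability density with $\rho\ge1/2$.

We apply Theorem~\ref{thm:disc} under the law $Q=\rho P$, with
\[
X=(g-f)/\rho,\qquad U_k=\spn\{\xi_j/\rho:j\le r_k\}.
\]
Here $\E_QX=0$. Every $u\in L^2_P$ satisfies $\E_Q[(u/\rho)^2]\le2\E_P[u^2]$, so $\Delta\le2\tau(t)$ and $\omega_k^2\le2\lambda_{r_{k+1}+1}$. By \eqref{stat}, the entries of $\sqrt{m_0}\,A_ky_k/\varrho$ form an orthonormal basis of $U_k$ in $L^2_Q$. Therefore
\[
\Phi_k=\frac{m_0\|A_ky_k\|^2}{\varrho^2}\le\frac2{c_k}\le4k^2r_k .
\]
With $B_k=4k^2r_k$, the truncated expectations in Theorem~\ref{thm:disc} vanish. Using $\e^2n/r_k\ge2^{k-1}$ and \eqref{dyadic}, we get
\[
\E_Q\big[R_{\e/2}(X)^2\big]\le\frac{2C}n\Big(\tau(t)+\sum_{k\in[K]}k^3\lambda_{r_{k+1}+1}\,r_k\exp\Big(-\frac{c\,2^k}{32k^7}\Big)\Big)\le C(s)\frac{\tau_s(t)}n
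\]
for every $s>0$.

Lemma~\ref{lem:dual} provides $|a_i|\le\e$ such that the weights $w_i=(1+a_i)/(n\rho(Z_i))$ satisfy $\|\sum_iw_i(g_i-f)\|\le2R_{\e/2}(X)$. This proves the error bound.

Under $Q$, the variables $1/\rho(Z_i)$ lie in $(0,2]$ and have mean one. By Hoeffding's inequality, their average is at least $1/2$ with probability at least $1-e^{-n/8}$. On that event $\sum_iw_i\ge1/4$, and dividing the weights by their sum gives the bound on $\OC$. \qed

\end{document}
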